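\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\J}{\mathcal J}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\id}{\mathbf{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\og}{\overline g}
\newcommand{\ug}{\underline g}
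\newcommand{\eps}{\varepsilon}

\title{Constrained trading with propagators without the Slater condition:\\ shadow prices and explicit bounds on the multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abi Jaber, De Carvalho and Pham studied optimal trading with a propagator under almost sure bounds on the trading rate and the inventory, and stated Karush--Kuhn--Tucker conditions under a Slater condition. We prove necessary and sufficient optimality conditions for every feasible instance of this problem, with no constraint qualification. Random terminal targets, trading halts and merely integrable kernels and signals are allowed. The optimal control solves a stochastic Fredholm equation driven by a shadow price, which is a supermartingale away from the largest admissible inventory and a submartingale away from the smallest one. Examples show that it cannot in general be written with multiplier densities, even under the Slater condition, or with finite measures. For convex decaying propagators and regular data we bound the multipliers explicitly. We give two applications: (i) optimal execution with constant bounds and a terminal target, where feasibility alone yields densities and a terminal multiplier; (ii) battery storage, where the capacity multipliers are dominated by the price drift. In both cases, for square-integrable data, the stochastic Uzawa algorithm with constant step converges.
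\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 49K45, 49N15, 93E20
\item[JEL Classification:] C61, G11
\item[Keywords:] State constraints, Constraint qualification, Shadow price, Fredholm equation, Lewy--Stampacchia inequality, Optimal execution, Energy storage
\end{description}

\section{Introduction}

Many constraints met in trading leave no slack. Two situations motivate this paper.
\begin{itemize}
\item \textbf{Optimal execution.} A position must equal a target at maturity, and trading may be halted at a random time. Both requirements are equalities.
\item \textbf{Battery storage.} The charge stays between two levels, and the available power can drop to zero during an outage.
\end{itemize}
Abi Jaber, De Carvalho and Pham \cite{ADP} gave a common non-Markovian model for these problems. A trader with transient price impact chooses a rate $u$, with inventory $X^u$, subject to stochastic bounds $a^1\le u\le a^2$ and $a^3\le X^u\le a^4$. Their main result \cite[Theorem 2.7]{ADP} gives a unique optimal control $\hat u$. It further states that, if the admissible set has an interior point in $\cL^\infty$, then $\hat u$ solves a stochastic Fredholm equation with source $\alpha+\varphi$. Here $\alpha$ is the signal,
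\begin{equation}\label{eq:ADP}
\varphi_t=\lambda^1_t-\lambda^2_t+\E_t\Big[\int_t^T(\lambda^3_s-\lambda^4_s)\,\d s\Big],
\end{equation}
and each $\lambda^i\ge0$ is an integrable process that vanishes where the $i$-th constraint is slack.

This Slater condition excludes terminal targets and halts. Moreover, it does not imply \eqref{eq:ADP}. To see this, take no signal and no transient impact, so that the cost is $\frac12\int_0^Tu_t^2\,\d t$ and the Fredholm equation reads $\hat u=\varphi$. Let
\begin{equation}\label{eq:counter}
T=1,\qquad X_0=1,\qquad -a^1=a^2=3,\qquad a^3=-2,\qquad a^4_t=2(1-t).
\end{equation}
The control $u=-2$ satisfies all four constraints with margin $1$. Every admissible control has $\int_0^1u_t\,\d t\le-1$, so $\hat u=-1$ by Jensen's inequality. No constraint is active on $[0,1)$. Hence \eqref{eq:ADP} would give $\varphi=0\neq\hat u$.\footnote{We refer to the September 2024 version of \cite{ADP}. The step that fails is in its Section 6.3, where the adjoint of integration is taken to preserve singular functionals. It maps a singular extension of $f\mapsto f(1)$ to Lebesgue measure. The existence, uniqueness and sufficiency statements of \cite{ADP} remain true.}

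Two questions follow. Which multiplier rule holds in general, and what qualification does it need? When is the convenient form \eqref{eq:ADP} available?

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] No qualification is needed. Theorems \ref{T:nec} and \ref{T:suf} characterize the optimal control whenever the admissible set is non-empty. The filtration is general, the bounds are only progressively measurable, and terminal constraints are included. The last term of \eqref{eq:ADP} is replaced by a \emph{shadow price}. Examples \ref{E:induced} and \ref{E:pinch} show why measures cannot be used instead.
\item[(ii)] For convex decaying kernels, which include all integrable power laws, Theorem \ref{T:LS} bounds the multipliers by quantities computed from the data, again without a Slater condition. For a battery facing a price drift $I$, it gives \eqref{eq:ADP} with $\lambda^3\le I^-$ and $\lambda^4\le I^+$. These bounds are attained, and they depend neither on the kernel nor on the power limits. For execution with constant bounds, it gives \eqref{eq:ADP} with one additional terminal term.
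\end{enumerate}
Both results use the fact that the maximum of two inventories obeys any rate bounds that the two inventories obey.

\paragraph{Related literature.}
The closest work is \cite{ADP}, whose model we use. The unconstrained problem and its Fredholm equation are solved in \cite{AN,ANV,ANT}.

That state constraints call for measure multipliers is classical in deterministic control \cite{Roc}. In stochastic programming, Rockafellar and Wets \cite{RW} traced singular multipliers to constraints induced by the need to remain feasible later. Our use of extremal inventories builds on that idea, and is also related to the regularization of convex programs in \cite{BW}. More recent existence results for multipliers, in discrete time \cite{PP} and for problems in Banach spaces \cite{GW}, assume conditions of strict feasibility or recourse type. For storage, a marginal value that changes only when the store is empty or full appears in the Lagrangian theory of \cite{CFGZ}. See \cite{FMW} for deterministic continuous time and \cite{MS} for a multi-period model with random interventions. We know of no earlier multiplier rule in continuous time that covers all feasible stochastic rate and inventory bounds.

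Several of our tools are borrowed. Processes that are semimartingales only locally occur in doubly reflected backward equations \cite{HH,KR}. Passing to the limit in supermartingales through convex combinations follows \cite{DS,FK}. The bounds in (ii) are Lewy--Stampacchia inequalities, and deriving such inequalities from submodularity is the idea of Gigli and Mosconi \cite{GM}. Their abstract theorem requires an interior point of the order interval or a continuity point of the functional. We avoid this requirement by a minimax argument, which also separates the rate multipliers from the inventory multipliers.

\paragraph{Outline.}
Section \ref{S:main} contains the model and the main theorems. Section \ref{S:uzawa} concerns the Uzawa algorithm and Section \ref{S:appl} the two applications. The main theorems are proved in Sections \ref{S:exist} and \ref{S:proofs}.

\paragraph{Notations.}
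Let $T>0$, and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\P)$ satisfy the usual conditions. We write $\cL^q$ for the progressively measurable elements of $L^q(\d t\otimes\P)$, with norm $\|\cdot\|_q$, and $\langle f,g\rangle=\E\int_0^Tf_tg_t\,\d t$. For processes, ``a.e.''\ refers to $\d t\otimes\P$. Conditional expectations $\E_t=\E[\,\cdot\,|\mathcal F_t]$ are taken in progressive versions, and martingales in c\`adl\`ag versions. An \emph{integrable random measure} is a signed random measure $\nu$ on $(0,T]$ such that $t\mapsto\nu((0,t])$ is adapted and $\E\,|\nu|((0,T])<\infty$. Its \emph{potential} is the c\`adl\`ag process $\pi(\nu)_t=\E_t[\nu((t,T])]$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\langle\pi(\nu),v\rangle=\E\int_{(0,T]}\Big(\int_0^tv_s\,\d s\Big)\nu(\d t),\qquad v\in\cL^\infty.
\end{equation}

\section{Problem formulation and main results}\label{S:main}

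\subsection{Problem formulation}

Fix $X_0\in\R$ and put $X^u_t=X_0+\int_0^tu_s\,\d s$. The signal is a process $\alpha\in\cL^1$. The kernel $K\in L^1([0,T]^2)$ vanishes for $s>t$ and satisfies $\iint K(t,s)f(s)f(t)\,\d s\,\d t\ge0$ for bounded measurable $f$. The cost is
\begin{equation}\label{eq:J}
\J(u)=\E\int_0^T\Big(\frac12u_t+\int_0^tK(t,s)u_s\,\d s-\alpha_t\Big)u_t\,\d t,\qquad u\in\cL^\infty.
\end{equation}
Up to a constant, this is the functional of \cite{ADP} with their normalization of the slippage. There $K$ and $\alpha$ are square-integrable, and $\alpha_t=\E_t[P_T-P_t]$, where $P$ is the finite variation part of the price. Define
\[
(\bA u)_t=\int_0^tK(t,s)u_s\,\d s+\E_t\int_t^TK(s,t)u_s\,\d s,\qquad \nabla\J(u)=u+\bA u-\alpha .
\]
The operator $\bA:\cL^\infty\to\cL^1$ is symmetric and non-negative. We have $|(\bA u)_t|\le k(t)\|u\|_\infty$, where $k(t)=\int_0^T(|K(t,s)|+|K(s,t)|)\,\d s$, and
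\begin{equation}\label{eq:convex}
\J(v)\ge\J(u)+\langle\nabla\J(u),v-u\rangle+\tfrac12\|v-u\|_2^2 .
\end{equation}

The rate bounds are $a^1\le a^2$ in $\cL^\infty$, and we fix $c>0$ with $|a^1|,|a^2|\le c/2$. The inventory bounds $a^3,a^4$ are progressively measurable, and the terminal bounds $b^3,b^4$ are $\mathcal F_T$-measurable. These last four may take infinite values. Put
\[
\cR=\{u\in\cL^\infty:a^1\le u\le a^2\text{ a.e.}\},\qquad
\cU=\{u\in\cR:a^3\le X^u\le a^4\text{ a.e.},\ b^3\le X^u_T\le b^4\text{ a.s.}\}.
\]
The problem is to minimize $\J$ over $\cU$. The admissible set of \cite{ADP} corresponds to $-b^3=b^4=\infty$. We list the terminal bounds separately because an a.e.\ constraint ignores the values of $a^3$ and $a^4$ at the single date $T$.

\begin{definition}
A \emph{corridor} is a pair $L_t=L_0+\int_0^t\dot L_s\,\d s$, $H_t=H_0+\int_0^t\dot H_s\,\d s$, with constants $L_0\le X_0\le H_0$ and rates $\dot L,\dot H\in\cR$, such that
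\[
\cU=\{u\in\cR:L\le X^u\le H\}.
\]
\end{definition}

If $\cU\ne\emptyset$, there are a smallest admissible inventory $\underline X$ and a largest one $\overline X$, and they form a corridor (Lemma \ref{L:envelopes}). We call them the \emph{envelopes}. They depend only on the constraints.

\subsection{Solution of the control problem}

\begin{definition}
Let $g\ge0$ be continuous and adapted. A \emph{window} of $g$ is a set $[s,t]\times A$, with $0\le s<t\le T$ and $A\in\mathcal F_s$, on which $g$ is bounded below by a positive constant. A real-valued progressive process $p$ is a \emph{supermartingale on $\{g>0\}$} if $(\one_Ap_r)_{s\le r\le t}$ is a c\`adl\`ag supermartingale for every window such that $\one_Ap_s$ is integrable. Submartingales on $\{g>0\}$ are defined in the same way.
\end{definition}

\begin{definition}\label{D:shadow}
A \emph{shadow price} for $u\in\cU$ is a real-valued progressive process $p$ with $p_T=0$ that is a supermartingale on $\{\overline X-X^u>0\}$ and a submartingale on $\{X^u-\underline X>0\}$.
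\end{definition}

This is a local form of complementary slackness. If $\mu^3,\mu^4\ge0$ are integrable random measures carried by $\{X^u=\underline X\}$ and $\{X^u=\overline X\}$ respectively, then $\pi(\mu^3-\mu^4)$ is a shadow price. Since $a^3\le\underline X\le X^u\le\overline X\le a^4$ a.e., this covers the last term of \eqref{eq:ADP}.

The optimality system consists of the stochastic Fredholm equation
\begin{equation}\label{eq:fredholm}
u_t+\int_0^tK(t,s)u_s\,\d s+\E_t\int_t^TK(s,t)u_s\,\d s=\alpha_t+\varphi_t,\qquad\varphi=\lambda^1-\lambda^2+p,
\end{equation}
where $\lambda^1,\lambda^2$ are real-valued progressive processes, and of the conditions
\begin{equation}\label{eq:slack}
\lambda^1,\lambda^2\ge0,\qquad\lambda^1(u-a^1)=\lambda^2(a^2-u)=0 .
\end{equation}
Both are required a.e. Together they say that $u$ is the pointwise projection of $\alpha+p-\bA u$ onto $[a^1,a^2]$.

\begin{theorem}\label{T:nec}
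Assume only that $\cU\neq\emptyset$. Then $\J$ has a unique minimizer $\hat u$ on $\cU$, and there are a shadow price $p$ for $\hat u$ and processes $\lambda^1,\lambda^2$ such that $\hat u$ satisfies \eqref{eq:fredholm}--\eqref{eq:slack}. Moreover:
\begin{enumerate}
\item[(i)] If $K$ is square-integrable and $\alpha\in\cL^2$, then $\varphi\in\cL^2$ and $\hat u=(\id+\bA)^{-1}(\alpha+\varphi)$.
\item[(ii)] If some $u^0\in\cU$ satisfies $a^1+\eps\le u^0\le a^2-\eps$ with $\eps>0$, one can take $p,\lambda^1,\lambda^2\in\cL^1$.
\item[(iii)] If $k$ is bounded and $|\alpha|\le M$ a.e.\ for a martingale $M\ge0$, one can take $\lambda^1,\lambda^2\in\cL^1$ and
\[
|p|\le M+c\,(2+\|k\|_\infty)\quad\text{a.e.}
\]
\item[(iv)] Suppose, in addition to the assumptions of (iii), that some admissible inventory satisfies the inventory and terminal bounds with a constant positive margin. Then one can take $p=\pi(\mu^3-\mu^4)$, with integrable random measures $\mu^3,\mu^4\ge0$ carried by $\{X^{\hat u}=\underline X\}$ and $\{X^{\hat u}=\overline X\}$.
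\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{SS:nec}.\end{proof}

The inverse in (i) is known in closed form \cite[Proposition 4.1]{ANT}. Thus the resolvent formula of \cite{ADP} holds for every feasible problem in their class, with $\varphi$ as in \eqref{eq:fredholm}. Their Slater condition implies the assumption of (ii). The assumptions of (iii) hold for every integrable convolution kernel when $\alpha_t=\E_t[P_T-P_t]$ and $\E\sup_t|P_t|<\infty$. The resulting bound does not involve the inventory constraints.

\begin{theorem}\label{T:suf}
If $u\in\cU$ satisfies \eqref{eq:fredholm}--\eqref{eq:slack} and $p$ is a shadow price for $u$, then $u=\hat u$.
\end{theorem}
\begin{proof}See Section \ref{SS:suf}.\end{proof}

No global integrability of the multipliers is required here, so the two theorems give an exact characterization. The next two examples explain the form of Definition \ref{D:shadow}.

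\begin{example}[The envelopes are needed, even under the Slater condition]\label{E:induced}
Let $T=2$, $X_0=1$, $K=0$ and $-a^1=a^2=1$, with no terminal bound. The filtration is trivial before time $1$, when a uniform variable $\xi$ on $(0,1)$ is revealed. Take $a^3=-3$ and
\[
(\alpha_t,a^4_t)=(1,3)\quad(t<1),\qquad(\alpha_t,a^4_t)=(-1,\xi+2-t)\quad(1\le t<2).
\]
The control $u=-3/4$ satisfies all constraints with margin $1/4$. For $u\in\cU$, the value $X^u_1$ is deterministic and at most $1+\xi$, so $X^u_1\le1$. Hence $\hat u=0$ on $[0,1)$ and $\hat u=-1$ afterwards. The optimal inventory stays at distance at least $\xi$ from $a^3$ and $a^4$. Measures carried by the original contact sets therefore vanish, and $p=0$ would give $\hat u=1$ on $[0,1)$. On the other hand $X^{\hat u}_1=\overline X_1$, and $p=\pi(-\delta_1)$ satisfies Theorem \ref{T:nec}.
\end{example}

\begin{example}[The definition has to be local]\label{E:pinch}
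Let $T=1$, $X_0=0$, $K=0$, $\alpha=0$ and $-a^1=a^2=6$, with a trivial filtration and no terminal bound. Put $f(t)=(1-t)^2\sin\frac{\pi}{1-t}$, $a^3_t=f(t)-\frac12(1-t)^2$ and $a^4_t=f(t)+\frac12(1-t)^2$. Then $f'\in\cU$. With $r_j=(j+\frac12)^{-1}$, every admissible inventory satisfies $(-1)^jX_{1-r_j}\ge r_j^2/2$ for $j\ge1$. Since $r_j-r_{j+1}=r_jr_{j+1}$, its mean rates over the intervals $[1-r_j,1-r_{j+1}]$ alternate in sign and have modulus at least $1$. As $\hat u$ is the projection of $p$ onto $[-6,6]$, the process $p$ has no left limit at $T$. So it is not the potential of any finite measure.
\end{example}

We now turn to the second question. A \emph{convex decay kernel} is a kernel $K(t,s)=G(t-s)\one_{\{s<t\}}$ with $G:(0,T]\to[0,\infty)$ integrable, non-increasing and convex. Such kernels are non-negative definite; see \cite{GSS} or \eqref{eq:polya} below. Examples are $G=0$, positive combinations of decaying exponentials, and $G(x)=x^{-\beta}$ with $0<\beta<1$.

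\begin{theorem}\label{T:LS}
Let $\cU\neq\emptyset$, let $K$ be a convex decay kernel, and let $(L,H)$ be a corridor. Suppose that $\nabla\J(\dot L)=\pi(\nu^L)$ and $\nabla\J(\dot H)=\pi(\nu^H)$ a.e.\ for integrable random measures $\nu^L,\nu^H$. Then $\hat u$ satisfies \eqref{eq:fredholm}--\eqref{eq:slack} with $\lambda^1,\lambda^2\in\cL^1$ and $p=\pi(\mu^3-\mu^4)$, for integrable random measures such that
\begin{equation}\label{eq:LS}
0\le\mu^3\le\one_{\{X^{\hat u}=L\}}(\nu^L)^+,\qquad0\le\mu^4\le\one_{\{X^{\hat u}=H\}}(\nu^H)^- .
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{SS:LS}.\end{proof}

The measures $\nu^L$ and $\nu^H$ are computed without solving the problem. The sets $\{L=H\}$ and $\{a^1=a^2\}$ may both have positive measure.

\section{Convergence of the stochastic Uzawa algorithm}\label{S:uzawa}

We call $\lambda=(\lambda^1,\dots,\lambda^4,\eta^3,\eta^4)\in(\cL^1)^4\times L^1(\mathcal F_T)^2$ a \emph{classical multiplier} if each component is non-negative and vanishes where the corresponding constraint on $\hat u$ is slack, and if
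\begin{equation}\label{eq:classical}
\nabla\J(\hat u)_t=\lambda^1_t-\lambda^2_t+\E_t\Big[\eta^3-\eta^4+\int_t^T(\lambda^3_s-\lambda^4_s)\,\d s\Big]\quad\text{a.e.}
\end{equation}
For $\eta^3=\eta^4=0$ this is \eqref{eq:ADP}. The algorithm proposed in \cite{ADP} searches for multipliers of this kind. Its convergence follows by a standard argument \cite[Chapter VII]{ET} once a square-integrable one is known to exist, and Section \ref{S:appl} proves this existence.

Let $K$ and $\alpha$ be square-integrable, and put
\[
\mathcal G(u)=(a^1-u,\;u-a^2,\;a^3-X^u,\;X^u-a^4,\;b^3-X^u_T,\;X^u_T-b^4).
\]
We omit absent constraints and assume that the remaining bounds are square-integrable. The linear part $\bB$ of $\mathcal G$ maps $\cL^2$ into $(\cL^2)^4\times L^2(\mathcal F_T)^2$, with $\|\bB\|^2\le2+2T+T^2$. Starting from $\lambda[0]=0$, set
\[
u[n]=(\id+\bA)^{-1}(\alpha-\bB^*\lambda[n]),\qquad\lambda[n+1]=\big(\lambda[n]+\delta\,\mathcal G(u[n])\big)^+ .
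\]

\begin{proposition}\label{P:uzawa}
If $\lambda$ is a square-integrable classical multiplier and $0<\delta\le(2+2T+T^2)^{-1}$, then
\[
\sum_{n\ge0}\|u[n]-\hat u\|_2^2\le\|\lambda\|^2/\delta .
\]
\end{proposition}
\begin{proof}
Put $e=u[n]-\hat u$. We have $\lambda=(\lambda+\delta\mathcal G(\hat u))^+$ and $\bB^*(\lambda[n]-\lambda)=-(\id+\bA)e$. Therefore
\[
\|\lambda[n+1]-\lambda\|^2\le\|\lambda[n]-\lambda+\delta\bB e\|^2\le\|\lambda[n]-\lambda\|^2-(2\delta-\delta^2\|\bB\|^2)\|e\|_2^2 .
\]
The last coefficient is at least $\delta$. Sum over $n$.
\end{proof}

This concerns the exact iteration. We do not analyse the errors due to time discretization or regression.

\section{Application to execution and storage}\label{S:appl}

In this section $K$ is a convex decay kernel, and the price has a drift $I\in\cL^1$:
\[
\alpha_t=\E_t\int_t^TI_s\,\d s .
\]
In Theorem \ref{T:LS} we always take $\lambda^1=(\nabla\J(\hat u)-p)^+$ and $\lambda^2=(\nabla\J(\hat u)-p)^-$.

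\subsection{Optimal execution with a terminal target}

\begin{corollary}\label{C:exec}
Let all six bounds be finite constants, with $a^1\le0\le a^2$, and let $\cU\ne\emptyset$. Then a classical multiplier exists. If $I\in\cL^2$ and $G\in L^2$, it can be taken square-integrable, so that Proposition \ref{P:uzawa} applies.
\end{corollary}

\begin{proof}
For $u\in\cR$, the function $X^u_t+a^1(T-t)$ is non-decreasing and $X^u_t+a^2(T-t)$ is non-increasing. Both end at $X^u_T$. Hence
\[
L_t=a^3\vee(b^3-a^2(T-t)),\qquad H_t=a^4\wedge(b^4-a^1(T-t))
\]
is a corridor. We treat $H$; the case of $L$ is symmetric.

Choose $t_4\in[0,T]$ such that $H_t=a^4$ on $(0,t_4]$ and $H_t=b^4-a^1(T-t)$ on $(t_4,T]$. Then $\dot H=a^1\one_{(t_4,T]}$. The function $f(t)=(\bA\dot H)_t=a^1\int_{t_4}^TG(|t-s|)\,\d s$ is absolutely continuous, with $f'(t)=a^1(G(|t-t_4|)-G(T-t))$. So $\nabla\J(\dot H)=\pi(\nu^H)$, where
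\[
\nu^H=-(I+f')\,\d t-a^1\delta_{t_4}+(a^1+f(T))\,\delta_T\qquad\text{on }(0,T].
\]
Since $-a^1\ge0$, the only possible singular part of $(\nu^H)^-$ is an atom at $T$, and this atom is absent if $t_4=T$.

Apply Theorem \ref{T:LS}. The restriction of $\mu^4$ to $(0,t_4]$ has a density $\lambda^4\le(I+f')^+\one_{\{X^{\hat u}=a^4\}}$, which we extend by zero. Put $\zeta^4_t=\mu^4((t_4,t])$ and $\eta^4=\zeta^4_T$. If $\zeta^4_t>0$, then $X^{\hat u}_s+a^1(T-s)=b^4$ for some $s\le t$. This forces $\hat u=a^1$ a.e.\ on $[s,T]$ and $X^{\hat u}_T=b^4$. Thus $\zeta^4(\hat u-a^1)=0$ a.e.\ and $\eta^4(b^4-X^{\hat u}_T)=0$.

With the symmetric objects $\lambda^3,\zeta^3,\eta^3$ we obtain
\[
\pi(\mu^3-\mu^4)_t=\zeta^4_t-\zeta^3_t+\E_t\Big[\eta^3-\eta^4+\int_t^T(\lambda^3_s-\lambda^4_s)\,\d s\Big].
\]
Adding $\zeta^4$ to $\lambda^1$ and $\zeta^3$ to $\lambda^2$ gives \eqref{eq:classical}. Square-integrability follows from the bound on $\lambda^4$, the bound $\zeta^4\le\eta^4\le|a^1+f(T)|+\int_0^T|I+f'|\,\d t$, and their counterparts for $L$.
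\end{proof}

This covers full liquidation ($b^3=b^4=0$), alone or with the no-buying ($a^2=0$) or no-shorting ($a^3=0$) constraints treated numerically in \cite{ADP}. Their stop-trading constraint has random bounds and falls under Theorem \ref{T:nec}(iii).

\subsection{Battery storage with random power limits}

\begin{corollary}\label{C:battery}
Let $a^3\le X_0\le a^4$ be finite constants, with no terminal bound, and let $a^1\le0\le a^2$ be arbitrary elements of $\cL^\infty$. Then there is a classical multiplier with $\eta^3=\eta^4=0$ and
\[
0\le\lambda^3\le I^-\,\one_{\{X^{\hat u}=a^3\}},\qquad0\le\lambda^4\le I^+\,\one_{\{X^{\hat u}=a^4\}}.
\]
If $I\in\cL^2$ and $G\in L^2$, it is square-integrable, so that Proposition \ref{P:uzawa} applies.
\end{corollary}
\begin{proof}
We have $0\in\cU$, the pair $(a^3,a^4)$ is a corridor, and $\nabla\J(0)=-\alpha=\pi(-I\,\d t)$. Apply Theorem \ref{T:LS}.
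\end{proof}

The bounds are attained. Suppose that $X_0=a^3<a^4$, $a^1<0<a^2$ and $I\le0$. Then $\hat u=0$, by Theorem \ref{T:suf} with $p=\pi(I^-\d t)$. Slackness gives $\lambda^1=\lambda^2=\lambda^4=0$, and \eqref{eq:classical} gives $\E\int_0^T\lambda^3\,\d t=\E\int_0^TI^-\,\d t$. Hence $\lambda^3=I^-$. The case of $\lambda^4$ is symmetric.

\section{Existence of the optimal control and of the envelopes}\label{S:exist}

From now on $\cU\neq\emptyset$. The sets $\cR$ and $\cU$ are convex, closed and bounded in $\cL^2$, hence weakly compact. A convex function on $\cR$ that is continuous along a.e.\ convergent sequences is $\cL^2$-continuous, hence weakly lower semicontinuous. By dominated convergence, this applies to $\J$ and to every functional minimized below. It also applies to $\pm\langle\psi,\cdot\rangle$ for $\psi\in\cL^1$, so $\langle\psi,\cdot\rangle$ is weakly continuous on $\cR$.

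\begin{lemma}\label{L:exist}
The functional $\J$ has a unique minimizer $\hat u$ on $\cU$. A control $u\in\cU$ equals $\hat u$ if and only if $\varphi=\nabla\J(u)$ satisfies
\begin{equation}\label{eq:VI}
\langle\varphi,v-u\rangle\ge0,\qquad v\in\cU .
\end{equation}
\end{lemma}
\begin{proof}
A minimizer exists by weak compactness. Differentiating along segments shows that it satisfies \eqref{eq:VI}. Conversely, by \eqref{eq:convex}, a control satisfying \eqref{eq:VI} is the only minimizer.
\end{proof}

Two Lipschitz functions $x,y$ have the same derivative almost everywhere on $\{x=y\}$. Thus $x\vee y$ has derivative $\dot x\one_{\{x>y\}}+\dot y\one_{\{x\le y\}}$, and similarly for $x\wedge y$. It follows that
\begin{equation}\label{eq:lattice}
\text{adapted processes with rate in $\cR$ are stable under $\vee$ and $\wedge$.}
\end{equation}
The difference of two such processes has $c$-Lipschitz paths.

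\begin{lemma}\label{L:envelopes}
There are admissible inventories $\underline X,\overline X$ with $\underline X\le X^v\le\overline X$ for all $v\in\cU$. They form a corridor, and every corridor satisfies $L\le\underline X\le\overline X\le H$.
\end{lemma}
\begin{proof}
Let $\overline X$ maximize $\E\int_0^TX^v_t\,\d t$ over admissible inventories. For $v\in\cU$, the inventory $\overline X\vee X^v$ is admissible by \eqref{eq:lattice}. By maximality and path continuity, it equals $\overline X$. Define $\underline X$ symmetrically. A path between $\underline X$ and $\overline X$ satisfies the inventory and terminal bounds, so the pair is a corridor. The last claim holds because both envelopes are admissible.
\end{proof}

\section{Proof of Theorems \ref{T:nec}, \ref{T:suf} and \ref{T:LS}}\label{S:proofs}

Let $u\in\cR$. We say that $(u,\varphi,p)$ satisfies the \emph{sign conditions} if
\begin{equation}\label{eq:sign}
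p\le\varphi\ \text{ a.e.\ on }\{u<a^2\},\qquad p\ge\varphi\ \text{ a.e.\ on }\{u>a^1\}.
\end{equation}
For $\varphi=\nabla\J(u)$, the system \eqref{eq:fredholm}--\eqref{eq:slack} implies \eqref{eq:sign}. Conversely, \eqref{eq:sign} implies the system with $\lambda^1=(\varphi-p)^+$ and $\lambda^2=(\varphi-p)^-$. The sign conditions give
\begin{equation}\label{eq:pointwise}
p\,(v-u)\le\varphi\,(v-u)\quad\text{a.e.},\qquad v\in\cR .
\end{equation}
They hold whenever $\varphi-p\in\cL^1$ and $\langle\varphi-p,v-u\rangle\ge0$ for all $v\in\cR$: take $v=a^1$ on $\{\varphi>p\}$ and $v=a^2$ elsewhere.

\subsection{Construction of the shadow price}

We use two standard results.
\begin{itemize}
\item[(K)] \cite[Lemma A1.1]{DS}. If $f_n$ are $[0,\infty)$-valued measurable functions on a finite measure space, there are finite convex combinations $\tilde f_n$ of $f_n,f_{n+1},\dots$ that converge almost everywhere in $[0,\infty]$. By subtracting $\inf_nf_n$, this extends to real-valued functions with $\inf_nf_n>-\infty$ almost everywhere, with limit in $(-\infty,\infty]$.
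\item[(R)] \cite[Chapter II, \S2]{RY}. Let $(S_r)_{r\in D}$ be a supermartingale indexed by $D\subset[s,t]$, and let $D_0\subset D$ be countable, dense in $[s,t]$ and contain $s,t$. Almost surely, the right limits $S_{r+}$ along $D_0$ exist for all $r\in[s,t)$. Completed by $S_t$, they form a c\`adl\`ag supermartingale. Moreover $S_{r+}=S_r$ a.s.\ at each $r\in D\setminus\{t\}$ where the monotone function $r\mapsto\E S_r$ is right-continuous, hence for all but countably many $r\in D$.
\end{itemize}

\begin{proposition}\label{P:construct}
Let $u\in\cU$ and $\varphi\in\cL^1$ satisfy \eqref{eq:VI}. Let $(L,H)$ be a corridor, and put $\og=H-X^u$ and $\ug=X^u-L$. Assume one of the following:
\begin{itemize}
\item[(A)] $L_0=H_0$;
\item[(B)] $|\varphi|+c\le Y$ a.e.\ for a martingale $Y\ge0$.
\end{itemize}
Then there is a real-valued progressive process $p$, with $p_T=0$, that satisfies \eqref{eq:sign} and is a supermartingale on $\{\og>0\}$ and a submartingale on $\{\ug>0\}$. In case (B), one can take $|p|\le Y$.
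\end{proposition}

\begin{proof}
Fix a real-valued version of $\varphi$, with $|\varphi|\le Y$ everywhere in case (B). The setting is invariant under a change of sign that exchanges lower and upper bounds. Each assertion about a price and $\og$ therefore has a \emph{mirror image} about the negative of that price and $\ug$, and we prove only one of the two.

\medskip\noindent\textbf{Step 1: penalization.}
For $v\in\cR$ put $d^v=(L-X^v)^+-(X^v-H)^+$. Let $u^n$ minimize over $\cR$ the convex functional
\[
F_n(v)=\langle\varphi,v-u\rangle+\tfrac12\|v-u\|_2^2+\tfrac n2\|d^v\|_2^2 .
\]
Since $F_n(u^n)\le F_n(u)=0$, we have $n\|d^{u^n}\|_2^2\le2c\|\varphi\|_1$. Every weak limit point of $(u^n)$ therefore lies in $\cU$, and \eqref{eq:VI} gives $\liminf_n\langle\varphi,u^n-u\rangle\ge0$. Using $F_n(u^n)\le0$ again, we get $u^n\to u$ in $\cL^2$.

From now on $n$ runs through a subsequence along which $u^n\to u$ a.e. Then, almost surely, $\og^n=H-X^{u^n}$ and $\ug^n=X^{u^n}-L$ converge uniformly to $\og$ and $\ug$. Put
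\[
\ell^n=n\,d^{u^n},\qquad p^n=\pi(\ell^n\,\d t),\qquad\varphi^n=\varphi+u^n-u .
\]
The process $p^n+\int_0^\cdot\ell^n_r\,\d r$ is a bounded martingale. By \eqref{eq:fubini}, the gradient of $F_n$ at $u^n$ is $\varphi^n-p^n$. Hence $(u^n,\varphi^n,p^n)$ satisfies the sign conditions.

\medskip\noindent\textbf{Step 2: a one-sided bound.}
Let $N_t=c\,\E_t\int_0^T(|\varphi_r|+c)\,\d r$. Since $L\le H$, we have $\ell^n\og^n\ge0$. Fubini's theorem, followed by \eqref{eq:pointwise} for $(u^n,\varphi^n,p^n)$ and $v=\dot H$, gives for each $t$
\begin{equation}\label{eq:onesided}
-p^n_t\,\og^n_t\le\E_t\int_t^T\ell^n_r(\og^n_r-\og^n_t)\,\d r=\E_t\int_t^Tp^n_r(\dot H_r-u^n_r)\,\d r\le N_t .
\end{equation}
This estimate takes the place of the Slater condition.

\medskip\noindent\textbf{Step 3: passage to the limit.}
Let $O=\{L<H\}=\{\og>0\}\cup\{\ug>0\}$. By \eqref{eq:onesided} and its mirror image, (K) applies to $p^n(\one_{\{\og>0\}}-\one_{\{\og=0<\ug\}})$ under the measure $(\d t+\delta_0)\otimes\P$. We obtain convex combinations $\tilde p^n$ of $\{p^j:j\ge n\}$ that converge in $[-\infty,\infty]$ almost everywhere on $O$. Put $q=\liminf_n\tilde p^n$.

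Let $D$ be the set of $t$ such that $\tilde p^n_t\to q_t$ a.s.\ on $\{L_t<H_t\}$. It has full measure and contains $0$. It also contains $T$, with $q_T=0$. We claim the following, together with the mirror images:
\begin{itemize}
\item[(a)] $(u,\varphi,q)$ satisfies \eqref{eq:sign};
\item[(b)] $q_t\ge-N_t/\og_t$ a.s.\ on $\{\og_t>0\}$, for $t\in D$;
\item[(c)] $\E_s[q_t]\le q_s$ a.s.\ on $\{\og_s>c(t-s)\}$, for $s<t$ in $D$.
\end{itemize}
On the event in (c) we have $\og_t\ge\og_s-c(t-s)>0$. So, by (b), the conditional expectation is well defined there, with values in $(-\infty,\infty]$.

Almost everywhere on $\{u<a^2\}$ we have $u^n<a^2$ for large $n$, and then $p^n\le\varphi^n$. Since $\varphi^n\to\varphi$, this gives (a). Claim (b) follows from \eqref{eq:onesided}. For (c), consider
\[
B_j=\{\og^n_s\ge c(t-s)+1/j\text{ for all }n\ge j\}\in\mathcal F_s .
\]
On $B_j$, for $n\ge j$, we have $\og^n\ge1/j$ and hence $\ell^n\ge0$ throughout $[s,t]$. Therefore $\E_s[p^n_t]\le p^n_s$ and $p^n_t\ge-jN_t$ on $B_j$. Both inequalities pass to $\tilde p^n$, and the conditional Fatou lemma gives (c) on $B_j$. The union of the $B_j$ is $\{\og_s>c(t-s)\}$, up to a null set.

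\medskip\noindent\textbf{Step 4: finiteness.}
Fix a countable dense set $D_0\subset D$ containing $0$ and $T$. We arrange that $q_t$ is a.s.\ finite on $\{L_t<H_t\}$ for every $t\in D_0$.

\emph{Case (A).} By (c) and Fubini's theorem, for almost every $\omega$ the implication
\begin{equation}\label{eq:chain}
s<t,\quad\og_s>c(t-s),\quad q_s<\infty\qquad\Longrightarrow\qquad q_t<\infty
\end{equation}
holds for all $t\in D_0$, both for all $s\in D_0$ and for Lebesgue-almost all $s$. Fix such an $\omega$ for which (a) and $\dot H\le a^2$ also hold at almost all times.

Let $t\in D_0$ with $\og_t>0$. Since $\og_0=0$, the function $\og$ has a last zero $\sigma$ before $t$, and $\int_\sigma^t(\dot H_s-u_s)\,\d s=\og_t>0$. Thus $u_s<\dot H_s\le a^2_s$ on a subset of $(\sigma,t)$ of positive measure. Choose $s$ in this subset, outside the exceptional null sets. Then $q_s\le\varphi_s<\infty$ by (a). As $\og$ has a positive minimum on $[s,t]$, finitely many applications of \eqref{eq:chain} through points of $D_0$ give $q_t<\infty$. With (b) and the mirror image, this proves finiteness.

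\emph{Case (B).} Fix $t$ and $n$, and let $\tau=\inf\{r\ge t:p^n_r\ge-Y_r\}$. Since $p^n_T=0$, we have $\tau\le T$, and $p^n_\tau\ge-Y_\tau$ by right-continuity. Almost everywhere on $[t,\tau)$ we have $p^n<-Y\le\varphi^n$, and so $u^n=a^1\le\dot H$. Hence $\og^n$ is non-decreasing on $[t,\tau]$. On $\{\og^n_t\ge0\}$ it follows that $\ell^n\ge0$ on $[t,\tau]$, and optional sampling gives
\[
p^n_t\ge\E_t[p^n_\tau]\ge-\E_t[Y_\tau]=-Y_t .
\]
Consequently $q_t\ge-Y_t$ a.s.\ on $\{\og_t>0\}$. By the mirror image, $q_t\le Y_t$ a.s.\ on $\{\ug_t>0\}$.

Now replace $q$ by $(q\wedge Y)\vee(-Y)$. The new process equals $q\wedge Y$ on $\{\og>0\}$ and $q\vee(-Y)$ on $\{\ug>0\}$. Since $Y\ge0$ is a martingale, (b), (c) and their mirror images are preserved. So is (a), because $|\varphi|\le Y$.

\medskip\noindent\textbf{Step 5: regularization.}
Consider the countably many \emph{special} windows $[s,t]\times A$ given by
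\[
s<t\text{ in }D_0,\qquad A=\{\og_s\ge c(t-s)+1/j,\ |q_s|\le j\},\qquad j\ge1 .
\]
On $A$ we have $\og_r\ge c(t-r)+1/j$ for $r\in[s,t]$. By (b) and (c), $(\one_Aq_r)_{r\in D\cap[s,t]}$ is an integrable supermartingale, so (R) applies to it.

By Step 4 and the continuity of $\og$, the following holds for almost every $\omega$. If $r\le r'\le T$, $r<T$ and $\og_r>c(r'-r)$, then some special window has $\omega\in A$, $s\le r$, and either $r'<t$ or $r'=t=T$.

Set $p_T=0$. For $r<T$ define
\[
p_r=\limsup_{r'\downarrow r,\ r'\in D_0\cap(r,T]}q_{r'}\quad\text{on }O,\qquad p_r=\varphi_r\quad\text{off }O .
\]
This process is progressive because the filtration is right-continuous \cite[IV.17]{DM}. By (R), the covering property and their mirror images, outside a $\P$-null set it is finite and has c\`adl\`ag paths on $O$. We set $p=0$ on that null set. For the same reasons $p=q$ a.e.\ on $O$, and (b) and (c) hold for $p$ at \emph{all} times. Thus $p$ satisfies \eqref{eq:sign}, and $|p|\le Y$ in case (B).

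Finally, let $[s,t]\times A$ be any window, with $\og\ge\eps$ on it and $\one_Ap_s$ integrable. By (b), $p\ge-N/\eps$ on the window. Applying (c) over steps shorter than $\eps/c$ shows that $(\one_Ap_r)_{s\le r\le t}$ is integrable and is a supermartingale.
\end{proof}

\subsection{Proof of Theorem \ref{T:nec}}\label{SS:nec}

Lemma \ref{L:exist} gives $\hat u$, and \eqref{eq:VI} holds with $\varphi=\nabla\J(\hat u)$. The envelopes satisfy (A), so Proposition \ref{P:construct} gives a shadow price satisfying \eqref{eq:sign}. Taking $\lambda^1=(\varphi-p)^+$ and $\lambda^2=(\varphi-p)^-$ proves the main assertion.

\medskip\noindent(i) Here $\bA$ extends to a bounded non-negative self-adjoint operator on $\cL^2$. So $\varphi\in\cL^2$, and $\id+\bA$ is invertible.

\medskip\noindent(ii) We use the notation of Step 1. Since $L\le X^{u^0}\le H$, \eqref{eq:fubini} gives $\langle p^n,u^0-u^n\rangle=\langle\ell^n,X^{u^0}-X^{u^n}\rangle\ge0$. By the sign conditions,
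\[
\eps\|\varphi^n-p^n\|_1\le\langle\varphi^n-p^n,u^0-u^n\rangle\le c\,\|\varphi^n\|_1 .
\]
Hence $(p^n)$ and $(\tilde p^n)$ are bounded in $\cL^1$. Fatou's lemma gives $q\one_O\in\cL^1$, and so $p\in\cL^1$.

\medskip\noindent(iii) Condition (B) holds with $Y=M+c(2+\|k\|_\infty)$. Apply case (B) of Proposition \ref{P:construct} to the envelopes.

\medskip\noindent(iv) Let $X^0$ be an admissible inventory with margin $\eps$. By \eqref{eq:lattice},
\[
L=\underline X\wedge(X^0-\eps),\qquad H=\overline X\vee(X^0+\eps)
\]
is a corridor, and $\og+\ug=H-L\ge2\eps$. Take $p$ from case (B) for this corridor, and a partition $(t_i)$ of $[0,T]$ with mesh at most $\eps/(2c)$. On $[t_i,t_{i+1}]$, the process $p$ is a supermartingale on the event $\{\og_{t_i}\ge\eps\}$ and a submartingale on its complement. It is of class (D), because $|p|\le Y$.

Apply the Doob--Meyer decomposition to each piece. Since $p_T=0$, we get $p=\pi(\nu)$ for a predictable integrable random measure $\nu$. By uniqueness of that decomposition, $\nu\ge0$ on $(s,t]\times A$ for every window $[s,t]\times A$ of $\og$. Countably many such sets cover $\{\og>0\}$ at positive times. So $\mu^4=\nu^-$ is carried by $\{X^{\hat u}=H\}\subset\{X^{\hat u}=\overline X\}$. Symmetrically, $\mu^3=\nu^+$ is carried by $\{X^{\hat u}=\underline X\}$. \qed

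\subsection{Proof of Theorem \ref{T:suf}}\label{SS:suf}

We first record an integration by parts inequality. Let $S$ be a c\`adl\`ag supermartingale on $[s,t]$, and let $W\ge0$ be bounded and adapted, with $c$-Lipschitz paths. Then
\begin{equation}\label{eq:ibp}
\E_s[S_tW_t]\le S_sW_s+\E_s\int_s^tS_r\dot W_r\,\d r .
\end{equation}
Indeed, for $r<r'$ we have $\E_r[S_{r'}W_{r'}-S_rW_r]\le\E_r[S_{r'}(W_{r'}-W_r)]$. Sum over a dyadic partition and refine it. One can pass to the limit because $S$ is bounded and right-continuous in $L^1$.

Put $\varphi=\nabla\J(u)$. By Lemma \ref{L:exist}, it suffices to prove \eqref{eq:VI}. Fix $v\in\cU$ and $\eps>0$, and set
\[
Z=X^v-X^u,\qquad W=(Z-\eps)^+,\qquad\dot W=(v-u)\one_{\{Z>\eps\}} .
\]
By \eqref{eq:pointwise}, $p\dot W\le\varphi\dot W$ a.e. Take a partition $(t_i)$ of $[0,T]$ with mesh at most $\eps/(4c)$, and let $A_i=\{Z_{t_i}>\eps/2\}$.

On $[t_i,t_{i+1}]\times A_i$ we have $\overline X-X^u\ge Z\ge\eps/4$. So, on each event $A_i\cap\{|p_{t_i}|\le j\}$, inequality \eqref{eq:ibp} gives
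\[
p_{t_i}W_{t_i}\ge\E_{t_i}\Big[p_{t_{i+1}}W_{t_{i+1}}-\int_{t_i}^{t_{i+1}}\varphi_r\dot W_r\,\d r\Big].
\]
The same inequality holds off $A_i$, where $W$ vanishes on $[t_i,t_{i+1}]$. These $\mathcal F_{t_i}$-measurable events cover $\Omega$. Since $p_T=0$, backward induction yields
\[
p_{t_i}W_{t_i}\ge-\E_{t_i}\int_{t_i}^T\varphi_r\dot W_r\,\d r\quad\text{a.s., for every }i.
\]
As $W_0=0$, we conclude that $\langle\varphi,(v-u)\one_{\{Z>\eps\}}\rangle\ge0$. Symmetrically, $\langle\varphi,(v-u)\one_{\{Z<-\eps\}}\rangle\ge0$. Add the two inequalities and let $\eps\downarrow0$. Since $v=u$ a.e.\ on $\{Z=0\}$, dominated convergence gives \eqref{eq:VI}. \qed

\begin{remark}
Neither this argument nor Proposition \ref{P:construct} uses the form of $\varphi$. For any $u\in\cU$ and $\varphi\in\cL^1$, inequality \eqref{eq:VI} holds if and only if some shadow price for $u$ satisfies \eqref{eq:sign}. The characterization therefore applies to any convex cost whose directional derivatives are given by a gradient in $\cL^1$. An example is a bounded slippage coefficient $\gamma(t)\ge0$, for which $\varphi=\gamma u+\bA u-\alpha$.
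\end{remark}

\subsection{Proof of Theorem \ref{T:LS}}\label{SS:LS}

The following lemma expresses that the cost is submodular as a function of the inventory.

\begin{lemma}\label{L:submod}
Let $V,W\ge0$ be adapted and absolutely continuous, with rates in $\cL^\infty$, and suppose that $VW=0$. For a convex decay kernel, $\langle(\id+\bA)\dot W,\dot V\rangle\le0$.
\end{lemma}
\begin{proof}
Each time belongs to $\{V=0\}$ or to $\{W=0\}$, so $\dot V\dot W=0$ a.e.

For the kernel term we use P\'olya's decomposition into triangular functions. Since $-G'$ is non-negative and non-increasing, there is a $\sigma$-finite measure $\rho\ge0$ on $(0,T]$ with $-G'(x)=\rho((x,T])$ for almost all $x$. Thus $G(x)=G(T)+\int(r-x)^+\rho(\d r)$. Also
\[
(r-|t-s|)^+=\int_\R\one_{[x,x+r]}(t)\,\one_{[x,x+r]}(s)\,\d x .
\]
Extend $V$ and $W$ continuously to $\R$ by constants. Fubini's theorem applies because $G$ is integrable, and gives
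\begin{equation}\label{eq:polya}
\begin{split}
\int_0^T\!\!\int_0^TG(|t-s|)\dot W_s\dot V_t\,\d s\,\d t={}&G(T)(W_T-W_0)(V_T-V_0)\\
&+\int\!\!\int_\R(W_{x+r}-W_x)(V_{x+r}-V_x)\,\d x\,\rho(\d r).
\end{split}
\end{equation}
For all $x,y$ we have $(W_y-W_x)(V_y-V_x)=-W_yV_x-W_xV_y\le0$. The expectation of the left side of \eqref{eq:polya} is $\langle\bA\dot W,\dot V\rangle$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:LS}]
Write $\rho^3=(\nu^L)^+$ and $\rho^4=(\nu^H)^-$.

\medskip\noindent\textbf{Step 1: an exact penalty.}
For $v\in\cR$ put $V=(L-X^v)^+$, $Z=(X^v-H)^+$ and
\[
\Phi(v)=\J(v)+\E\int V\,\d\rho^3+\E\int Z\,\d\rho^4 .
\]
We show that $\min_\cR\Phi=\J(\hat u)$. We have $V_0=Z_0=0$. By \eqref{eq:lattice}, $(X^v\vee L)\wedge H=X^v+V-Z$ is the inventory of some $w\in\cU$. Moreover $(X^w-L)V=0$ and $(H-X^w)Z=0$. Since
\[
\nabla\J(w)=\nabla\J(\dot L)+(\id+\bA)(w-\dot L)=\nabla\J(\dot H)-(\id+\bA)(\dot H-w),
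\]
Lemma \ref{L:submod} and \eqref{eq:fubini} give
\[
\langle\nabla\J(w),\dot V\rangle\le\E\int V\,\d\nu^L\le\E\int V\,\d\rho^3,\qquad
\langle\nabla\J(w),\dot Z\rangle\ge\E\int Z\,\d\nu^H\ge-\E\int Z\,\d\rho^4 .
\]
As $v-w=\dot Z-\dot V$, inequality \eqref{eq:convex} yields $\Phi(v)\ge\J(w)\ge\J(\hat u)=\Phi(\hat u)$.

\medskip\noindent\textbf{Step 2: a saddle point.}
Let $\Theta$ be the set of pairs $\theta=(\theta^3,\theta^4)$ of optional processes with values in $[0,1]$. We view $\theta^i$ in the $L^2$ space of the finite measure $\P(\d\omega)\rho^i(\omega,\d t)$. Define
\[
\Lambda(v,\theta)=\J(v)+\E\int\theta^3(L-X^v)\,\d\rho^3+\E\int\theta^4(X^v-H)\,\d\rho^4 ,
\]
so that $\max_\Theta\Lambda(v,\cdot)=\Phi(v)$. The sets $\cR$ and $\Theta$ are non-empty, closed, bounded and convex in Hilbert spaces. The function $\Lambda$ is convex and continuous in $v$, and affine and continuous in $\theta$. Under these conditions a saddle point exists \cite[Chapter VI, Proposition 2.1]{ET}. Let $\theta$ be its second component. By Step 1,
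\[
\J(\hat u)=\min_{v\in\cR}\Lambda(v,\theta)\le\Lambda(\hat u,\theta)\le\J(\hat u).
\]
So equality holds throughout. Put $\mu^i=\theta^i\rho^i$. The two integrals in $\Lambda(\hat u,\theta)$ have non-positive integrands and must vanish, which proves \eqref{eq:LS}. Furthermore, $\hat u$ minimizes $\Lambda(\cdot,\theta)$ on $\cR$. By \eqref{eq:fubini},
\[
\langle\nabla\J(\hat u)-\pi(\mu^3-\mu^4),v-\hat u\rangle\ge0,\qquad v\in\cR .
\]
This gives the sign conditions, hence \eqref{eq:fredholm}--\eqref{eq:slack} with $\lambda^1,\lambda^2\in\cL^1$.
\end{proof}

\end{document}
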